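# Gap Function Descent for Nonsmooth Equilibrium Problems: Weaker Assumptions and Nearly Optimal Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract** Equilibrium problems on a compact convex set are considered, with a nonsmooth bifunction that is convex in its second argument. Bigi, Pappalardo and Passacantando gave two descent methods for locally Lipschitz data, under two incomparable monotonicity conditions and a closedness assumption on generalized gradients. We give one method that converges under a derivative-free, non-strict form of ∇-monotonicity, which is implied by either condition. Closedness is dropped, and Lipschitz continuity in the first argument is relaxed to a modulus of continuity $o(s^{2/3})$. For Lipschitz data the method finds an $\varepsilon$-solution with $O(\varepsilon^{-2}\log^3(1/\varepsilon))$ exact evaluations of gap functions, independently of the dimension. For Lipschitz c-monotone data a variant of their second method needs $O(\varepsilon^{-2})$ evaluations. In high dimension, no deterministic method based on the same subproblems improves the order $\varepsilon^{-2}$.

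**Keywords** nonsmooth equilibrium problem · gap functions · ∇-monotonicity · descent methods · complexity

**Mathematics Subject Classification** 90C33 · 90C60 · 49M37

## 1 Introduction

This paper is about finite-dimensional equilibrium problems, in the format of Blum and Oettli [1], whose bifunction need not be differentiable. The format covers scalar and multiobjective optimization, variational inequalities, saddle points and games (see the survey [2]).

Descent methods decrease a gap function by moving towards the solution of a strongly convex subproblem. For smooth data they converge under strict ∇-monotonicity [3]. They also converge under c-monotonicity if the regularization parameter is reduced along the way [4], an idea used earlier for variational inequalities [5]. Nonsmooth variational inequalities were treated in [6], and descent properties for nonsmooth bifunctions in [7]. For monotone problems, descent has also been combined with Tikhonov regularization [8–10].

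The closest work is that of Bigi, Pappalardo and Passacantando [11]. Their Theorems 4.1 and 4.2 prove the convergence of two algorithms on a bounded feasible region. The bifunction must be locally Lipschitz in the first argument, and its partial generalized gradient must have a closed graph. One algorithm requires strict generalized ∇-monotonicity and the other generalized c-monotonicity. No rate of convergence is given.

Rates are known for more structured problems. These include monotone variational inequalities with a Lipschitz operator [12, 13], monotone games with Lipschitz coupling between the gradients [14], and nonsmooth convex-concave saddle point problems [15]. Extragradient methods for bifunctions, such as those in [16], rely on pseudomonotonicity or on a solution of the dual (Minty) problem. None of this covers the monotonicity conditions of [11], under which a Minty solution need not exist (see Example 3.1). To our knowledge, no complexity bound was known under those conditions.

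We keep the feasible region compact, use quadratic regularization, and solve subproblems exactly. The main result is Theorem 4.1. It shows that a single descent method solves every problem covered by either theorem of [11], and it goes further in four ways.

- Monotonicity is reduced to a non-strict, derivative-free ∇-monotonicity condition, under which both algorithms of [11] can fail.
- The closed graph assumption is removed.
- A modulus of continuity $o(s^{2/3})$ in the first argument is enough for convergence. Any Hölder exponent above $2/3$ is therefore allowed.
- For Lipschitz constant $L$ and diameter at most $D$, accuracy $\varepsilon\le LD$ costs $O(Q^2\log^3(2Q))$ subproblems, where $Q=LD/\varepsilon$. The method does not need to know $L$.

For Lipschitz c-monotone data we also show that the second algorithm of [11], with parameters decreasing at a bounded ratio, converges without the closed graph assumption. Its gap after $N$ line searches is $O(1/\sqrt N)$. A lower bound shows that the exponent of $Q$ cannot be reduced by deterministic methods in high dimension.

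Section 2 introduces a two-parameter family of gap functions. Section 3 presents the monotonicity conditions and proves descent estimates that involve no derivatives. Section 4 contains the algorithms and their analysis, and Section 5 the lower bound.

## 2 Equilibria and Gap Functions

Let $C\subset\mathbb R^n$ be nonempty, compact and convex, and let $D>0$ be an upper bound on its Euclidean diameter. Let $f:\mathbb R^n\times\mathbb R^n\to\mathbb R$ be such that $f(x,\cdot)$ is convex and $f(x,x)=0$ for every $x$. These are standing assumptions. The problem is

$$\text{find } x^*\in C \text{ such that } f(x^*,y)\ge 0\quad \forall\, y\in C. \tag{EP}$$

Accuracy is measured by the unregularized gap function

$$\varphi_0(x):=\max\{-f(x,y): y\in C\}.$$

A point $x\in C$ is an *$\varepsilon$-solution* if $\varphi_0(x)\le\varepsilon$. The only regularity we require is the following.

**Assumption (H)** There is a nondecreasing function $\omega:\mathbb R_+\to\mathbb R_+$, with $\omega(s)/s^{2/3}\to0$ as $s\downarrow0$, such that

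$$|f(x,y)-f(x',y)|\le\omega(\|x-x'\|)\qquad\forall\,x,x',y\in C.$$

We call $f$ *$L$-Lipschitz* if (H) holds with $\omega(s)=Ls$ and $L>0$. Under (H), $f$ is continuous on $C\times C$ and $K:=\sup_{0<s\le D}\omega(s)/s^{2/3}$ is finite.

**Remark 2.1** On a compact set $C$, the assumptions of [11] read as follows.

- (A1) $f(\cdot,y)$ is locally Lipschitz on $C$, uniformly in $y\in C$.
- (A2) The map $(x,y)\mapsto\partial_x(-f)(x,y)$ has a closed graph on $C\times C$, where $\partial_x$ is Clarke's generalized gradient [17] in the first argument.

Since $C$ is compact and convex, (A1) implies that $f$ is $L$-Lipschitz for some $L$. Assumption (A2) is never used below.

Fix a point $a\in C$. For $\alpha>0$ and $\mu\ge0$ define

$$f_{\alpha,\mu}(x,y):=f(x,y)+\mu\langle x-a,y-x\rangle+\frac\alpha2\|y-x\|^2,\qquad \psi_{\alpha,\mu}(x):=-\min_{y\in C}f_{\alpha,\mu}(x,y).$$

The minimizer is unique, and we write it as $x+d_{\alpha,\mu}(x)$. An *evaluation* is the computation of $\psi_{\alpha,\mu}(x)$ and $d_{\alpha,\mu}(x)$ at one point, that is, the solution of one strongly convex program. The function $\varphi_\alpha:=\psi_{\alpha,0}$ is the gap function of [11] for the auxiliary bifunction $h(x,y)=\|y-x\|^2/2$. The term with weight $\mu$ is a Tikhonov term.

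With $d=d_{\alpha,\mu}(x)$, strong convexity gives

$$f_{\alpha,\mu}(x,v)\ge-\psi_{\alpha,\mu}(x)+\frac\alpha2\|v-x-d\|^2\qquad\forall\,v\in C. \tag{1}$$

Taking $v=x$ yields

$$\psi_{\alpha,\mu}(x)\ge\frac\alpha2\|d\|^2\ge0. \tag{2}$$

We will also use the elementary inequalities

$$\kappa r-\frac\alpha2r^2\le\frac{\kappa^2}{2\alpha},\qquad \kappa r^{2/3}-\frac\alpha2r^2\le\frac{\kappa^{3/2}}{\sqrt\alpha}\qquad(\kappa,r\ge0). \tag{3}$$

**Proposition 2.1** *Let $x\in C$ and $d=d_{\alpha,\mu}(x)$. Then:*

*a) $\varphi_0(x)\le\psi_{\alpha,\mu}(x)+(\alpha\|d\|+\mu D)D$.*

*b) For $\alpha'>0$ and $0\le\mu'\le\mu$,*

$$\psi_{\alpha',\mu'}(x)\le\psi_{\alpha,\mu}(x)-\frac\alpha2\|d\|^2+\frac{\big(\alpha\|d\|+(\mu-\mu')D\big)^2}{2\alpha'}.$$

*c) If (H) holds, then $\varphi_\alpha(x)\le K^{3/2}/\sqrt\alpha$. If $f$ is $L$-Lipschitz, then $\varphi_\alpha(x)\le L^2/(2\alpha)$.*

*Proof* Expanding the square in (1) gives

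$$f(x,v)\ge-\psi_{\alpha,\mu}(x)+\frac\alpha2\|d\|^2-\langle\alpha d+\mu(x-a),v-x\rangle\qquad\forall\,v\in C.$$

Statement a) follows from the Cauchy–Schwarz inequality. For b), add $\mu'\langle x-a,v-x\rangle+\frac{\alpha'}2\|v-x\|^2$ to both sides and apply (3) with $r=\|v-x\|$. For c), note that $-f(x,v)=f(v,v)-f(x,v)\le\omega(\|v-x\|)$ and apply (3). □

## 3 Monotonicity and Descent

Let $f^\circ_x$ denote Clarke's directional derivative in the first argument and $f'_y$ the directional derivative in the second. Consider the conditions

$$f_x^\circ((x,y);x-y)+f'_y((x,y);x-y)\le0\qquad\forall\,x,y\in C,\ x\ne y, \tag{4}$$

$$f_x^\circ((x,y);x-y)\le f(x,y)\qquad\forall\,x,y\in C. \tag{5}$$

Theorem 4.1 of [11] assumes (4) with strict inequality, and Theorem 4.2 of [11] assumes (5). We replace both by inequalities between values of $f$.

**Definition 3.1** The bifunction $f$ is *segment ∇-monotone* on $C$ if

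$$f(x+t(y-x),y)\ge f(x,y-t(y-x))\qquad\forall\,x,y\in C,\ t\in[0,1]. \tag{6}$$

It is *segment c-monotone* on $C$ if

$$f(x+t(y-x),y)\ge(1-t)f(x,y)\qquad\forall\,x,y\in C,\ t\in[0,1]. \tag{7}$$

**Proposition 3.1** *The following statements hold.*

*a) Condition (7) implies (6).*

*b) Under (A1), condition (4) implies (6).*

*c) Under (A1), condition (5) implies (7).*

*d) Each of (6) and (7) is preserved by finite sums and finite pointwise maxima.*

*e) Condition (7) holds if $f(\cdot,y)$ is concave on $C$ for all $y\in C$, or if $f(x,y)=\langle F(x),y-x\rangle$ with $F$ monotone on $C$. Condition (6) holds if $f(x,y)=g(y-x)$ with $g$ convex and $g(0)=0$.*

*Proof* a) Convexity and $f(x,x)=0$ give $f(x,tx+(1-t)y)\le(1-t)f(x,y)$.

b) We may assume $u:=y-x\ne0$ and $0<t<1$. The function

$$q(s):=f(x+su,\ x+(s+1-t)u)$$

is continuous on $[0,t]$, and (6) is the inequality $q(t)\ge q(0)$. Fix $s\in\,]0,t]$ and write $q(s)=f(p,p')$. For small $0<\tau\le\sigma$, convexity in the second argument gives

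$$\frac{q(s-\tau)-q(s)}\tau\le\frac{f(p-\tau u,p'-\sigma u)-f(p-\tau u,p')}\sigma+\frac{f(p-\tau u,p')-f(p,p')}\tau .$$

Let first $\tau\downarrow0$ and then $\sigma\downarrow0$. We obtain

$$\limsup_{\tau\downarrow0}\frac{q(s-\tau)-q(s)}\tau\le f'_y((p,p');-u)+f^\circ_x((p,p');-u)\le0,$$

where the last inequality is (4), because $p-p'=-(1-t)u$. A continuous function with this property at every $s\in\,]0,t]$ is nondecreasing.

c) Let $q(s):=f(y+s(x-y),y)$, and let $D^+$ be the upper right Dini derivative. Condition (5) at $(y+s(x-y),y)$ gives $sD^+q(s)\le q(s)$ for $0<s<1$. Hence the continuous function $q(s)/s$ has a nonpositive upper right Dini derivative, and it is nonincreasing on $]0,1]$. Thus $q(1-t)\ge(1-t)q(1)$, which is (7).

Statements d) and e) follow by substitution in (6) and (7). □

Every problem covered by either convergence theorem of [11] is therefore Lipschitz and segment ∇-monotone. The bifunction $f(x,y)=\operatorname{sign}(x)|x|^{3/4}(y-x)$ on $[-1,1]$ satisfies (H) and (7) but not (A1). The next two examples concern (A2) and monotonicity.

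**Example 3.1** Let $C=[-1,1]$, $g_1(x)=|x|-x/2$ and $g_2(x)=-x/2$. The weak Pareto minima of $(g_1,g_2)$ are the solutions of (EP) for

$$f(x,y)=\max_{i=1,2}\,[g_i(y)-g_i(x)]=\frac{x-y}2+\max\{|y|-|x|,0\}.$$

This bifunction is Lipschitz, and it satisfies (7) by Proposition 3.1 d), e). Assumption (A2) fails, since $\partial_x(-f)(0,y)=[-3/2,1/2]$ for $y\ne0$ while $\partial_x(-f)(0,0)=\{-1/2\}$.

A Minty solution is a point $x^*\in C$ with $f(x,x^*)\le0$ for all $x\in C$. Such a point would minimize both $g_1$ and $g_2$ on $C$, so none exists. Since the solution set $[0,1]$ is nonempty, $f$ is not pseudomonotone.

**Example 3.2** Let $C$ be the unit disc, $J$ the rotation by $\pi/2$, and

$$f(x,y)=\langle Jx,y-x\rangle+\|y-x\|^2/2.$$

Then (6) holds. For $\|x\|\le1/\sqrt2$ we have

$$d_{\alpha,0}(x)=-\frac{Jx}{1+\alpha},\qquad\varphi_\alpha(x)=\frac{\|x\|^2}{2(1+\alpha)}.$$

If $0<\|x\|\le1/2$, every step of size $t\in\,]0,1]$ along $d_{\alpha,0}(x)$ increases $\varphi_\alpha$, whatever $\alpha$ is. So neither algorithm of [11], with quadratic $h$, can leave such a point, although it is not a solution. A similar rotation appears in [14, Example 2.2].

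The following theorem replaces the estimates of generalized derivatives in [11]. Its proof applies monotonicity along the segment from $x$ to an arbitrary competitor $v$. The endpoint on that segment differs from the actual step by an amount proportional to the distance from $v$ to the minimizer, and strong convexity absorbs the resulting error.

**Theorem 3.1** *Let $x\in C$ and $t\in[0,1]$.*

*a) Suppose (H) and (6) hold and $\alpha\ge2\mu$. Then $d=d_{\alpha,\mu}(x)$ satisfies*

$$\psi_{\alpha,\mu}(x+td)\le\psi_{\alpha,\mu}(x)-\mu t\|d\|^2+R(t), \tag{8}$$

*where*

$$R(t):=\sup_{0\le r\le D}\Big[\omega(tr)+\mu Dtr-\frac\alpha2r^2\Big]$$

*does not depend on $x$, and $R(t)/t\to0$ as $t\downarrow0$. If $f$ is $L$-Lipschitz, then $R(t)\le(L+\mu D)^2t^2/(2\alpha)$.*

*b) Suppose $f$ is $L$-Lipschitz and (7) holds. Then $d=d_{\alpha,0}(x)$ satisfies*

$$\varphi_\alpha(x+td)\le\varphi_\alpha(x)-t\Big[\varphi_\alpha(x)-\frac\alpha2\|d\|^2\Big]+\frac{L^2t^2}{2\alpha}. \tag{9}$$

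*Proof* Take any $v\in C$ and set $u=v-x$ and $w=u-d$. Then $\|w\|\le D$. The points $x+td$ and $x+tu$ belong to $C$, so

$$f(x+td,v)\ge f(x+tu,v)-\omega(t\|w\|). \tag{10}$$

a) Write $\psi=\psi_{\alpha,\mu}$. By (6), and by (1) at the point $x+(1-t)u$,

$$\begin{aligned}f(x+tu,v)&\ge f(x,x+(1-t)u)\\&\ge-\psi(x)+\frac\alpha2\|(1-t)u-d\|^2-\frac\alpha2(1-t)^2\|u\|^2-\mu(1-t)\langle x-a,u\rangle .\end{aligned}$$

Combining this with (10) gives

$$f_{\alpha,\mu}(x+td,v)\ge-\psi(x)-\omega(t\|w\|)+\frac\alpha2A+\mu B,$$

where

$$\begin{aligned}A&=\|(1-t)u-d\|^2-(1-t)^2\|u\|^2+\|u-td\|^2=\|w\|^2+t^2\|d\|^2,\\ B&=\langle x+td-a,u-td\rangle-(1-t)\langle x-a,u\rangle=t\langle x+d-a,w\rangle+t(1-t)\|d\|^2.\end{aligned}$$

Since $\|x+d-a\|\le D$ and $\alpha\ge2\mu$, it follows that

$$-f_{\alpha,\mu}(x+td,v)\le\psi(x)-\mu t\|d\|^2+\omega(t\|w\|)+\mu Dt\|w\|-\frac\alpha2\|w\|^2 .$$

Maximizing over $v$ gives (8).

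Let $\kappa>0$. For all small $t$, assumption (H) gives $\omega(s)+\mu Ds\le\kappa s^{2/3}$ on $[0,tD]$. Then (3) yields $0\le R(t)\le\kappa^{3/2}t/\sqrt\alpha$. Since $\kappa$ is arbitrary, $R(t)/t\to0$. The bound in the Lipschitz case is the first inequality in (3).

b) By (10), (7) and (1),

$$f_{\alpha,0}(x+td,v)\ge-(1-t)\varphi_\alpha(x)-Lt\|w\|+\frac\alpha2\Big[(1-t)\big(\|w\|^2-\|u\|^2\big)+\|u-td\|^2\Big].$$

The bracket equals $\|w\|^2-t(1-t)\|d\|^2$. Now (3) gives (9). □

## 4 Algorithms

Estimate (8) guarantees progress as long as $\mu>0$ and $d$ is long. A short direction, however, does not imply a small gap. We therefore work through a sequence of length scales $\rho$, from small to large, and descend until $\|d\|\le\rho$ at each scale. The parameters are chosen so that $\alpha\rho^2$ and $\mu\rho$ stay constant. As a result, both the guaranteed gain of a step in the Lipschitz case and the bound on the loss caused by a change of scale are the same at all scales.

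Combining descent with a Tikhonov term is not new [8–10], and geometric sequences of regularization weights appear, for instance, in [18]. What is specific here is the coupling of $\alpha$, $\mu$ and the stopping test.

**Algorithm A**

0. Choose $a\in C$ and $\varepsilon>0$. Find the smallest integer $m\ge1$ such that $\delta:=\varepsilon/(4m+1)$ satisfies $\varphi_{4^m\delta/D^2}(a)\le\delta$. For $j=1,\dots,m$ set
$$\rho_j=\frac D{2^j},\qquad\alpha_j=\frac\delta{\rho_j^2},\qquad\mu_j=\frac\delta{\rho_jD},\qquad\psi_j=\psi_{\alpha_j,\mu_j}.$$
Set $x=a$, $j=m$ and $t=1$.

1. Compute $d=d_{\alpha_j,\mu_j}(x)$. If $\|d\|>\rho_j$, go to Step 3.

2. If $j=1$, STOP and return $x$. Otherwise set $j=j-1$ and $t=1$, and go to Step 1.

3. While $\psi_j(x+td)>\psi_j(x)-\mu_jt\|d\|^2/2$, replace $t$ by $t/2$. Then set $x=x+td$ and go to Step 1.

**Theorem 4.1** *Suppose (H) holds and $f$ is segment ∇-monotone on $C$.*

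*a) For any $a\in C$ and $\varepsilon>0$, Algorithm A returns an $\varepsilon$-solution after finitely many evaluations.*

*b) Let $x^0\in C$ and $\varepsilon_k\downarrow0$, and let $x^k$ be the output for $a=x^{k-1}$ and $\varepsilon=\varepsilon_k$. Then every cluster point of $\{x^k\}$ solves (EP).*

*c) If $f$ is $L$-Lipschitz and $Q:=LD/\varepsilon\ge1$, then $m\le2\log_2(7Q)$, and the number of evaluations is at most*

$$100\,m(4m+1)^2Q^2=O\big(Q^2\log^3(2Q)\big).$$

*Proof* a) By Proposition 2.1 c), the test in Step 0 holds as soon as $K^{3/2}D\,2^{-m}\le(\varepsilon/(4m+1))^{3/2}$. Hence $m$ exists. The Tikhonov term vanishes at $x=a$, so

$$\psi_m(a)=\varphi_{\alpha_m}(a)\le\delta. \tag{11}$$

Call *stage $j$* the part of the run with index $j$. Since $\alpha_j/\mu_j=2^j\ge2$, Theorem 3.1 a) applies. Let $R_j$ be the corresponding remainder, and choose $\tau_j\in\,]0,1]$ such that

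$$R_j(t)\le\mu_j\rho_j^2\,t/2\qquad\forall\,t\in[0,\tau_j]. \tag{12}$$

At Step 3 we have $\|d\|>\rho_j$, so by (8) every $t\le\tau_j$ is accepted. Thus $t\ge\tau_j/2$ throughout the stage, and each step decreases $\psi_j$ by at least

$$\mu_j\rho_j^2\,\tau_j/4. \tag{13}$$

Since $\psi_j\ge0$ on $C$, every stage is finite.

Let $x$ be the last point of stage $j$, so that $\|d\|=s\rho_j$ with $s\in[0,1]$. Note that $\alpha_j\rho_j=\mu_jD=\delta/\rho_j$. If $j\ge2$, then $\alpha_{j-1}=\alpha_j/4$ and $\mu_{j-1}=\mu_j/2$, and Proposition 2.1 b) gives

$$\psi_{j-1}(x)\le\psi_j(x)+\delta\Big[2\Big(s+\frac12\Big)^2-\frac{s^2}2\Big]\le\psi_j(x)+4\delta. \tag{14}$$

If $j=1$, Proposition 2.1 a) gives

$$\varphi_0(x)\le\psi_1(x)+2\delta D/\rho_1=\psi_1(x)+4\delta. \tag{15}$$

The function $\psi_j$ decreases within stage $j$. Therefore (11), (14) and (15) show that the output satisfies $\varphi_0(x)\le(4m+1)\delta=\varepsilon$.

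b) For each $y\in C$ we have $f(x^k,y)\ge-\varepsilon_k$, and $f(\cdot,y)$ is continuous on $C$.

c) If $m>1$, the test in Step 0 failed for $m-1$. By Proposition 2.1 c), this forces $2^m<\sqrt2\,(4m-3)Q$. Hence

$$2^m\le\sqrt2\,(4m+1)Q=\sqrt2\,LD/\delta, \tag{16}$$

and (16) also holds for $m=1$ because $Q\ge1$. Since $\sqrt2\,(4m+1)\le7\cdot2^{m/2}$ for all $m\ge1$, we get $m\le2\log_2(7Q)$.

By (16), $\mu_jD=2^j\delta/D\le\sqrt2L$. Thus $(L+\mu_jD)^2\le6L^2$ and $R_j(t)\le3L^2t^2/\alpha_j$. So (12) holds with

$$\tau_j=\frac{\delta\mu_j}{6L^2},$$

and $\tau_j<1$ because $\delta\le LD/5$. By (13) and $\mu_j\rho_j=\delta/D$, each step of each stage decreases the current gap function by at least

$$\frac{\delta\,\mu_j^2\rho_j^2}{24L^2}=\frac{\delta^3}{24L^2D^2}.$$

By (11), (14) and $\psi_1\ge0$, the sum of all these decreases is at most $\delta+4(m-1)\delta\le4m\delta$. Set $X:=L^2D^2/\delta^2=(4m+1)^2Q^2$. The total number of steps is then at most $96\,mX$.

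Each step costs one evaluation, which also provides the next direction. The remaining evaluations are $m$ in Step 0, one at the start of each stage, and one for each halving of $t$. Stage $j$ has at most $\log_2(2/\tau_j)\le\log_2(6X)$ halvings. Since $X\ge25$, we have $2+\log_2(6X)\le4X$. The total is at most $100\,mX$. □

The restriction $Q\ge1$ is harmless, since $\varphi_0\le LD$ on $C$. Remark 2.1 and Proposition 3.1 give the following consequence in the setting of [11].

**Corollary 4.1** *Suppose (A1) holds, together with either (4) or (5). Then $f$ is $L$-Lipschitz for some $L$, and all the conclusions of Theorem 4.1 hold.*

Under segment c-monotonicity, the Tikhonov term and the logarithms can both be avoided. The next algorithm is Algorithm 2 of [11] for $h(x,y)=\|y-x\|^2/2$, written with a single loop.

**Algorithm B**

0. Choose $\gamma,\eta\in\,]0,1[$, $\beta\in\,]0,\eta[$, a sequence $\alpha_k\downarrow0$ and $x\in C$. Set $k=1$.

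1. Compute $d=d_{\alpha_k,0}(x)$. If $d=0$, STOP.

2. If $\alpha_k\|d\|^2/2\ge(1-\eta)\varphi_{\alpha_k}(x)$, set $k=k+1$ and go to Step 1.

3. Find the largest $t\in\{1,\gamma,\gamma^2,\dots\}$ with $\varphi_{\alpha_k}(x+td)\le(1-\beta t)\varphi_{\alpha_k}(x)$. Set $x=x+td$ and go to Step 1.

**Theorem 4.2** *Suppose $f$ is $L$-Lipschitz and segment c-monotone on $C$, and $\alpha_k\le\theta\alpha_{k+1}$ for some $\theta>1$ and all $k$. Set*

$$\lambda=2\beta\gamma(\eta-\beta),\qquad c=\sqrt2+\frac\theta{\sqrt{2(1-\eta)}}.$$

*Then every line search is finite, and after $N\ge1$ line searches the current point satisfies*

$$\varphi_0(x)\le\frac{L^2}{\lambda\alpha_1N}+\frac{c\,LD}{\sqrt{\lambda N}}. \tag{17}$$

*Either the algorithm stops at a solution of (EP), or $\varphi_0$ tends to zero along the iterates and all their cluster points solve (EP).*

*Proof* We follow the quantity $W:=\alpha_k\varphi_{\alpha_k}(x)$. Proposition 2.1 c) gives $W\le L^2/2$. For $\alpha'\le\alpha$, Proposition 2.1 b) and (2) give

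$$\varphi_{\alpha'}(x)\le\varphi_\alpha(x)+\Big(\frac\alpha{\alpha'}-1\Big)\frac\alpha2\|d_{\alpha,0}(x)\|^2\le\frac\alpha{\alpha'}\,\varphi_\alpha(x).$$

So $W$ does not increase at Step 2.

At Step 3 we have $W>0$, and the bracket in (9) exceeds $\eta\varphi_{\alpha_k}(x)$. Hence every $t\le2(\eta-\beta)W/L^2$ passes the test. This threshold is less than one, so the accepted step satisfies

$$t\ge2\gamma(\eta-\beta)W/L^2. \tag{18}$$

The new value of $W$ is therefore at most $W-\lambda W^2/L^2$. Unless it vanishes, $1/W$ grows by at least $\lambda/L^2$. After $N$ line searches,

$$W\le L^2/(\lambda N). \tag{19}$$

When the index is raised to $k\ge2$, the test in Step 2 gives $W\le\alpha_{k-1}^2D^2/(2(1-\eta))$. Since $W$ never increases,

$$\sqrt W\le\frac{\theta\alpha_kD}{\sqrt{2(1-\eta)}}\qquad\text{whenever }k\ge2. \tag{20}$$

Thus $\varphi_{\alpha_k}(x)=W/\alpha_k$ equals $W/\alpha_1$ if $k=1$, and it is at most $\theta D\sqrt{W/(2(1-\eta))}$ otherwise. Proposition 2.1 a) and (2) give $\varphi_0(x)\le\varphi_{\alpha_k}(x)+D\sqrt{2W}$. Consequently

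$$\varphi_0(x)\le W/\alpha_1+cD\sqrt W, \tag{21}$$

and (17) follows from (19).

If the algorithm stops, then $W=0$ and $x$ solves (EP). Otherwise $N\to\infty$ or $k\to\infty$, so $W\to0$ by (19) or (20). The last claim follows from (21) and the continuity of $f$. □

**Corollary 4.2** *Under the assumptions of Theorem 4.2, let $Q=LD/\varepsilon\ge1$ and $\alpha_k=\alpha_1\theta^{1-k}$, with $\varepsilon/D^2\le\alpha_1\le L/D$. Suppose each line search after the first starts from the last accepted step instead of $1$. Then an $\varepsilon$-solution is generated within $O(Q^2)$ evaluations. The constant depends only on $\beta,\gamma,\eta,\theta$.*

*Proof* Inequality (18) remains true by induction, because $W$ never increases. Hence (19)–(21) remain true. As long as $x$ is not an $\varepsilon$-solution, (21) forces $W\ge\varepsilon^2/(4c^2D^2)$. Then (19) gives $N\le4c^2Q^2/\lambda$, and (20) gives $k=O(\log(2Q))$. By (18), $t\ge\gamma(\eta-\beta)/(2c^2Q^2)$. Since $t$ is never reset, the total number of rejected steps is $O(\log(2Q))$. □

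## 5 A Lower Bound

This section serves to measure the quality of the upper bounds. It uses the resisting oracle technique of Nemirovski and Yudin [19], which was applied to proximal oracles in [20].

A *call* consists of choosing $x\in C$, $b\in\mathbb R^n$ and $\alpha>0$, and receiving the minimizer and the minimum value of $f(x,\cdot)+\frac\alpha2\|\cdot-b\|^2$ on $C$. An evaluation of $\psi_{\alpha,\mu}$ is one call, with $b=x-(\mu/\alpha)(x-a)$.

**Theorem 5.1** *Let $N\ge1$, $n\ge3N$ and $L>0$, and let $C\subset\mathbb R^n$ be the ball of diameter $D$ centred at the origin. Consider a deterministic method that accesses $f$ only through at most $N-1$ calls and returns a point $\bar x\in C$. There is an $L$-Lipschitz bifunction $f$, satisfying the standing assumptions and concave in its first argument, for which $\varphi_0(\bar x)\ge LD/(4\sqrt N)$.*

*Proof* For $\xi\in\mathbb R^N$ let $r(\xi)=\max\{0,-\xi_1,\dots,-\xi_N\}$. For $r\ge r(\xi)$ and $1\le i\le N$ let

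$$p_i(\xi,r)=\min\{1,\xi_1+r,\dots,\xi_i+r\},\qquad p_i(\xi)=p_i(\xi,r(\xi)).$$

Set also $p_0=1$ and $p_{N+1}=0$, so that $p_0\ge p_1\ge\dots\ge p_{N+1}$. Define

$$g(\xi,\zeta)=\sum_{i=0}^N\big[p_{i+1}(\xi)p_i(\zeta)-p_i(\xi)p_{i+1}(\zeta)\big]-2r(\xi)+2r(\zeta).$$

The sum is the payoff, in mixed strategies, of the familiar game in which the larger number wins. Clearly $g(\xi,\zeta)=-g(\zeta,\xi)$.

The numbers $c_i(\zeta):=p_{i-1}(\zeta)-p_{i+1}(\zeta)$, for $1\le i\le N$, are nonnegative and their sum is at most $2$. Therefore

$$g(\xi,\zeta)=\max_{r\ge r(\xi)}\Big\{\sum_{i=1}^Nc_i(\zeta)p_i(\xi,r)-2r\Big\}+2r(\zeta)-p_1(\zeta), \tag{22}$$

because the expression in braces is nonincreasing in $r$. That expression is jointly concave in $(\xi,r)$, and $r(\cdot)$ is convex. So $g$ is concave in $\xi$, and by skew-symmetry it is convex in $\zeta$.

If $\|\xi-\xi'\|\le s$ and $r\ge r(\xi)$, then $r+s\ge r(\xi')$ and $p_i(\xi',r+s)\ge p_i(\xi,r)$. By (22), $g(\cdot,\zeta)$ is Lipschitz with constant $2$.

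Let $P_k$ set to zero all coordinates after the $k$-th. We need two further properties.

(i) *If $\zeta_i=0$ for all $i\ge k$, then $g(\zeta,P_k\xi)\le g(\zeta,\xi)$ for all $\xi$.* Indeed, $p_i(\zeta)=0$ for $i\ge k$, so $c_i(\zeta)=0$ for $i>k$. Since $r(P_k\xi)\le r(\xi)$, formula (22) gives $g(P_k\xi,\zeta)\ge g(\xi,\zeta)$. The claim follows by skew-symmetry.

(ii) *If $\xi_N=0$ and $e=(1,\dots,1)$, then $g(\xi,e)\le-1$.* Indeed, $g(\xi,e)=p_N(\xi)-2r(\xi)-1$ and $p_N(\xi)=0$.

Let $H=D/(2\sqrt N)$. For a matrix $U$ with orthonormal rows $u_1,\dots,u_N$, the bifunction

$$f(x,y)=\frac{LH}2\,g\Big(\frac{Ux}H,\frac{Uy}H\Big)$$

has the required convexity, concavity and Lipschitz properties. We choose the rows while the method runs, and we may assume that it makes exactly $N-1$ calls.

At the $k$-th call $(x^k,b^k,\alpha_k)$, choose a unit vector $u_k$ orthogonal to $u_1,\dots,u_{k-1}$ and to $x^1,b^1,\dots,x^k,b^k$. At the end, choose a unit vector $u_N$ orthogonal to all previous $u_i$, $x^i$, $b^i$ and to $\bar x$. This is possible because $n\ge3N$.

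It remains to check that the answer to the $k$-th call does not depend on the later rows. Let $\Pi$ be the orthogonal projection onto $V_k=\operatorname{span}\{u_1,\dots,u_k,b^k\}$. The later rows are orthogonal to $V_k$, so $U\Pi y=P_kUy$. Moreover, $(Ux^k)_i=0$ for $i\ge k$. By (i), $f(x^k,\Pi y)\le f(x^k,y)$. We also have $\Pi C\subseteq C$ and $\|\Pi y-b^k\|\le\|y-b^k\|$. Hence the unique minimizer lies in $V_k\cap C$, where the objective depends only on $u_1,\dots,u_k$.

Finally, $y=H(u_1+\dots+u_N)$ belongs to $C$, and (ii) gives $f(\bar x,y)\le-LH/2=-LD/(4\sqrt N)$. □

Thus a dimension-free deterministic guarantee of accuracy $\varepsilon$ requires at least $Q^2/16-1$ calls. The bifunctions above satisfy (7), and hence (6), by Proposition 3.1. In this model Corollary 4.2 is optimal up to a constant, and Theorem 4.1 c) is optimal up to the factor $\log^3(2Q)$.

## 6 Conclusions

On a compact convex set, gap function descent needs neither strict monotonicity nor any closedness of generalized gradients. Segment ∇-monotonicity and a modulus of continuity $o(s^{2/3})$ are enough for convergence. For Lipschitz data, the number of subproblems is of order $\varepsilon^{-2}$ up to logarithms, even when no Minty solution exists. The faster rates known for special classes, such as monotone variational inequalities with a Lipschitz operator [12], are not improved here.

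Several questions remain. We do not know whether the logarithms in Theorem 4.1 c) are necessary, or whether the exponent $2/3$ in (H) is the best possible. Unbounded feasible regions and inexact evaluations are not covered. The constants have not been optimized, and the algorithms have not been tested numerically.
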